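# A Linear Internal Model Principle for Distributed Optimization With Smooth Controllers and Three or More Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks which nonlinear controllers can achieve exact distributed optimization when each agent senses its neighbors only through one weighted sum of relative outputs. We consider at least three agents on a fixed strongly connected graph, and smooth, finite-dimensional, time-invariant controllers near an equilibrium. The controllers may be initialized on any manifold that stays invariant under arbitrary small changes of the outputs and private measurements. We prove that all controllers then contain one and the same linear system, whose conservation law is the only necessary constraint linking their states. Three consequences follow. First, if the network settles at an equilibrium depending smoothly on constant data, every agent must integrate its relative measurement exactly. Second, under the same condition, a scalar consensus rule that is sensitive to every agent's data can be implemented only if it locally minimizes a sum of private convex costs. Third, no stable controller of this class is exact when the costs are moved by sinusoids of uncertain frequency. The third conclusion fails for two agents.

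**Index Terms**—Distributed optimization, disturbance rejection, internal model (IM), multiagent systems, nonlinear systems.

## I. INTRODUCTION

In distributed optimization, a group of agents must agree on the minimizer of a sum of private costs. Proportional-integral feedback achieves this for integrator agents [2], [3]. Wang, Hong, and Ji [1] combined it with an internal model (IM) to handle nonlinear agents under disturbances from a known linear exosystem. Their controllers read only a local gradient and a weighted sum of relative outputs. Later designs cover wider classes of agents and graphs by exchanging controller states [4], [5].

The formulation in [1] allows arbitrary nonlinear dynamic controllers, and more general agents and disturbances were left open there. Experience with a single plant suggests that nonlinear controllers should do much more than linear ones. Adaptive IMs remove the need to know the frequencies [7], and nonlinear IMs remove the need for a linear exosystem [8]. One may similarly hope for a nonlinear replacement of the integral term that tolerates sensor errors, unknown edge weights, or poorly known variations of the costs.

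Existing necessity results do not decide these questions. The IM principles for regulation [6], [9], synchronization [10], [11], and time-varying optimization [12] require the loop to generate the steady-state signals, but do not force a nonlinear controller to be linear. The obstruction in [13] concerns unstructured perturbations of a plant. In distributed optimization, structure theorems are known for linear time-invariant algorithms [14], [15], and an impossibility theorem is known for memoryless feedback [16].

Here we prove a converse theorem for nonlinear dynamic controllers with the information pattern of [1]. The agents are arbitrary smooth systems. All results are local. They concern smooth time-invariant controllers, at least three agents, and initialization on an *admissible manifold* (Definition 1). The contributions are as follows.

1) All controllers contain, in suitable coordinates, a common linear system driven by the relative measurement alone. This is an exact identity, not a linearization (Theorem 1).

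2) If the network settles smoothly for constant data, the integral action used in [1] is necessary (Theorem 2). Consequently, no such controller tolerates transient errors in the relative measurements, or a change in the left null vector of the Laplacian.

3) Adaptive and nonlinear IMs do not carry over to disturbances that move the costs. An arbitrarily small uncertainty in one frequency makes the problem unsolvable (Theorem 3). With two agents it can be solvable.

4) Two consensus problems were reduced to distributed optimization in [1]. We show that every scalar consensus rule that is sensitive to all agents, and is implemented with smooth settling, is of this kind (Theorem 4).

The proof uses a commutator argument familiar from subgroups of direct products, as in Ribet's lemma [17], together with Krener's linearization by commuting vector fields [18]. The role of three agents parallels that of three factors in Debreu's additive representation theorem [19].

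Section II states the problem, and Section III extracts the linear IM. Section IV treats optimization and Section V treats consensus. Sections VI and VII contain examples and conclusions.

*Notations:* Smooth means $C^\infty$. Submanifolds are smooth, embedded, and without boundary unless stated otherwise. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$. Neighborhoods of the origin are shrunk finitely many times without comment.

## II. PROBLEM FORMULATION

Consider $N$ agents on a fixed digraph with weights $a_{ij}\ge0$ and Laplacian $L$.

*Assumption 1:* The graph is strongly connected and $N\ge3$.

Strong connectivity gives a positive vector $\pi$ with $\pi^\top L=0$. For weight-balanced graphs we take $\pi=1_N$. With $\Pi=\mathrm{diag}(\pi)$, the matrix $\Pi L$ leaves $1_N^\perp$ invariant, and its eigenvalues there have positive real parts.

Agent $i$ is described by

$$\dot x_i=g_i(x_i,u_i,v_i),\quad y_i=h_i(x_i),\quad w_i=\mu_i(x_i,v_i),\quad \dot v_i=s_i(v_i,\theta).\tag{1}$$

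Here $y_i\in\mathbb R^p$ is the output and $w_i$ is a private measurement. The vector $v_i$ contains private data and disturbances, and $\theta$ is an uncertain constant, which may be absent. The relative measurement is

$$r_i=\sum_{j=1}^N a_{ij}(y_i-y_j).\tag{2}$$

As $y$ ranges over a neighborhood of zero, $r$ ranges over a neighborhood of zero in the subspace $\sum_i\pi_ir_i=0$. The controllers have the form

$$\dot\xi_i=\gamma_{i1}(\xi_i,w_i,r_i),\qquad u_i=\gamma_{i2}(\xi_i,w_i,r_i),\qquad \xi_i\in\mathbb R^{n_i}.\tag{3}$$

They may differ between agents and may be designed with full knowledge of the graph and the models. All maps in (1) and (3) are smooth and vanish at the origin. Thus, the variables are deviations from an equilibrium at which the outputs agree.

The outputs should agree on $F(v)$, where $F$ is smooth and $F(0)=0$. In the *optimization problem*, the local costs are $f_i(y)+d_i^\top y$. Here $f_i$ and $d_i=d_i(v_i)$ are smooth, $d_i(0)=0$, $\sum_i\nabla f_i(0)=0$, and $\sum_i\nabla^2f_i(0)>0$. Then $F(v)$ is the local minimizer, defined by

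$$\sum_{i=1}^N\big(\nabla f_i(F(v))+d_i(v_i)\big)=0.\tag{4}$$

*Definition 1:* A submanifold $\mathcal M\ni0$ of the joint controller state space is *admissible* if the vector field $\mathrm{col}(\gamma_{11},\dots,\gamma_{N1})$ is tangent to $\mathcal M$ for all small $w$ and $y$, with $r$ given by (2).

*Definition 2:* The controllers *solve the problem for $F$* if there is an admissible $\mathcal M$ such that the closed loop with state $(x,\xi,v,\theta)$, restricted to $\xi\in\mathcal M$, has the following properties.

1) The origin is Lyapunov stable.

2) Every solution starting near the origin satisfies $y_i(t)-F(v(t))\to0$ for all $i$.

For constant data ($s_i=0$ and no $\theta$), the controllers *settle* if, in addition, the solution from $(x,\xi)=(0,0)$ converges to an equilibrium $(x(v),\xi(v))$ that depends smoothly on $v$.

*Remark 1:* The manifold $\mathcal M$ describes the permitted initializations and may be the whole space. In [1], it is the set on which the integral states sum to zero. When $w_i$ is the local gradient, admissibility says that $\mathcal M$ is invariant for all nearby plant states and linear perturbations of the costs. For a general $w_i$, it also says that a transient error in $w_i$ does not spoil the initialization.

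*Remark 2:* For constant data, suppose the closed loop on $\{\xi\in\mathcal M\}$ has a Hurwitz linearization in $(x,\xi)$. Then stability and convergence to a smooth equilibrium $(x(v),\xi(v))$ follow from the implicit function theorem. Only the equilibrium outputs remain to be checked.

Definition 2 asks for more than the definition in [1], which prescribes a single initial controller state. For analytic controllers, the extra requirement follows from exponential recovery after transient perturbations.

*Lemma 1:* Let the $\gamma_{i1}$ be real analytic and the data constant. For some $\delta>0$, let $\mathcal R$ be the set of controller states reachable from zero in time at most $\delta$, using piecewise constant signals $w,y$ of norm less than $\delta$. Suppose that, for $v=0$ and some $C,\alpha>0$,

$$\|(x,\xi)(t)\|\le Ce^{-\alpha t}\|(x,\xi)(0)\|\quad\text{whenever }\|x(0)\|<\delta,\ \xi(0)\in\mathcal R.$$

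Suppose also that, for each small $v$, the outputs starting from $(x,\xi)=(0,0)$ converge to $F(v)$. Then the controllers solve the problem and settle.

*Proof:* By Nagano's theorem [20], the Lie algebra generated by a family of analytic vector fields has an integral manifold through each point. Let $\mathcal M$ be a small piece of the one through zero for the fields of Definition 1. It is admissible.

The Lie algebra has full rank on $\mathcal M$. By Krener's theorem [21], $\mathcal R$ therefore contains open subsets of $\mathcal M$ arbitrarily close to zero. Small solutions decaying at rate $\alpha$ lie on the local stable manifold, whose dimension is the number of eigenvalues with negative real part [22, Ch. 13]. Hence the linearization on $\{\xi\in\mathcal M\}$ is Hurwitz. Remark 2 applies, and the last hypothesis identifies the equilibrium outputs. ∎

## III. REDUCTION TO A LINEAR INTERNAL MODEL

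We use the orbit theorem [23]. For a family of smooth vector fields, the points obtained from a given point by composing finitely many flows, forward or backward, form an immersed submanifold to which all the fields are tangent.

*Theorem 1:* Under Assumption 1, let $\mathcal M$ be admissible for (3). Then there are a controllable pair $(A,B)$ of order $m$, with $0\le m\le\min_in_i$, submanifolds $O_i\ni0$ of $\mathbb R^{n_i}$, and smooth submersions $\zeta_i:O_i\to\mathbb R^m$ with $\zeta_i(0)=0$, such that the following hold.

1) For all small $(w_i,r_i)$, the field $\gamma_{i1}(\cdot,w_i,r_i)$ is tangent to $O_i$, and along it

$$\dot\zeta_i=A\zeta_i+B\pi_ir_i.\tag{5}$$

2) The manifold

$$\mathcal O=\Big\{\xi\in O_1\times\dots\times O_N:\ \sum_i\zeta_i(\xi_i)=0\Big\}\tag{6}$$

is admissible and is contained in $\mathcal M$.

*Proof:* Put $\rho_i=\pi_ir_i$, and write $\gamma_i(\xi_i,w_i,\rho_i)$ for $\gamma_{i1}$. Fix $\delta>0$ such that $\mathrm{col}(\gamma_1,\dots,\gamma_N)$ is tangent to $\mathcal M$ whenever $\|w_i\|,\|\rho_i\|<\delta$ and $\sum_i\rho_i=0$. Call these the *network fields*. A vector field on one factor is regarded as a field on the product whose other components are zero.

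*Step 1: Passing to a minimal manifold.* Replace $\mathcal M$ by a submanifold of least dimension that contains zero and is tangent to all network fields. By the orbit theorem and minimality, the orbit of zero is open in it. Replace $\mathcal M$ by this orbit.

The flow of a network field acts separately on each factor. Thus, for every $\xi\in\mathcal M$, a product of local diffeomorphisms maps a neighborhood of zero in $\mathcal M$ onto a neighborhood of $\xi$, sending zero to $\xi$. In particular, each projection $\mathcal M\to\mathbb R^{n_i}$ has constant rank. After shrinking $\mathcal M$, its image is a submanifold $O_i$, and $\mathcal M\to O_i$ is a submersion.

Each $\gamma_i(\cdot,w,\rho)$ is the $i$th component of a network field, obtained by giving another agent the input $-\rho$. It is therefore tangent to $O_i$.

*Step 2: Removing the directions in which one agent can move alone.* Call a field on $O_i$ *private* if it is tangent to $\mathcal M$. For $\xi\in\mathcal M$, consider the values at $\xi_i$ of all local fields on $O_i$ that are tangent to $\mathcal M$ near $\xi$. They form a vector space, whose dimension is independent of $\xi$ because the product diffeomorphisms of Step 1 transport such fields.

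Choose fields whose values form a basis at zero. They remain private and independent nearby, so they form a basis at all nearby points. They define a smooth distribution $\mathcal K_i$ on $O_i$ whose sections are exactly the private fields.

Let $\mathfrak g$ be the Lie algebra of fields $X_1+\dots+X_N$ tangent to $\mathcal M$, where $X_i$ is a field on $O_i$. If $X\in\mathfrak g$ and $Y$ is private on $O_i$, then $[X,Y]=[X_i,Y]$ is private. Hence $\mathcal K_i$ is involutive, and $X_i$ projects to a field $\bar X_i$ on the local leaf space $Q_i=O_i/\mathcal K_i$. This projection preserves brackets.

*Step 3: Using three agents.* For $b\in\mathbb R^p$, define

$$D_i=\gamma_i(\cdot,0,0),\qquad V_i^{0,b}=\partial_\rho\gamma_i(\cdot,0,0)\,b,\qquad V_i^{k+1,b}=[V_i^{k,b},D_i].$$

Let $i,j,l$ be distinct. Take the network field with $w=0$, $(\rho_i,\rho_j,\rho_l)=(\rho+\varepsilon b,-\varepsilon b,-\rho)$, and all other inputs zero. Differentiating at $\varepsilon=0$ gives

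$$\partial_\rho\gamma_i(\cdot,0,\rho)\,b-V_j^{0,b}\in\mathfrak g.\tag{7}$$

Subtracting the case $\rho=0$ shows that $\partial_\rho\gamma_i(\cdot,0,\rho)b-V_i^{0,b}$ is private. So is $\gamma_i(\cdot,w,\rho)-\gamma_i(\cdot,0,\rho)$, which is a difference of two network fields. Integrating in $\rho$, we obtain

$$\bar\gamma_i(\cdot,w,\rho)=\bar D_i+\bar V_i^{0,\rho}.\tag{8}$$

Next, bracket (7) at $\rho=0$ repeatedly with $D_1+\dots+D_N\in\mathfrak g$. This gives $V_i^{k,b}-V_j^{k,b}\in\mathfrak g$ for all $k$. Since fields on different factors commute,

$$\big[V_i^{k,b}-V_j^{k,b},\ V_i^{k',b'}-V_l^{k',b'}\big]=\big[V_i^{k,b},V_i^{k',b'}\big].$$

The right-hand side is thus private. Therefore all the fields $\bar V_i^{k,b}$ commute on $Q_i$.

*Step 4: The quotient is linear.* Among the $\bar V_i^{k,b}$, select a maximal family that is independent at zero. Since these fields commute, there are coordinates $(z,z')$ on $Q_i$, centered at zero, in which they are the coordinate fields of $z$. Let $P=\{z'=0\}$.

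Every $\bar V_i^{k,b}$ commutes with the selected fields and so is independent of $z$. On $P$ it equals its value at zero, which is tangent to $P$ by maximality. Each partial derivative of $\bar D_i$ in $z$ is one of the $\bar V_i^{k+1,b}$, and $\bar D_i(0)=0$. Hence, for some matrices $A_i,B_i$,

$$\bar D_i(z,0)=(A_iz,0),\qquad \bar V_i^{0,b}(z,0)=(B_ib,0).$$

By (8), all network fields are tangent to the preimage of $P$ under the submersion $\mathcal M\to Q_i$. Minimality of $\mathcal M$ implies that there are no coordinates $z'$. We have obtained a submersion $z_i:O_i\to\mathbb R^{m_i}$ with $\ker Dz_i=\mathcal K_i$ and

$$\dot z_i=A_iz_i+B_i\rho_i,\qquad \bar V_i^{k,b}=A_i^kB_ib.$$

These vectors span $\mathbb R^{m_i}$, so $(A_i,B_i)$ is controllable.

*Step 5: The common part.* Let $\mathcal P=\mathbb R[\lambda]^p$, and define the surjection

$$E_i:\mathcal P\to\mathbb R^{m_i},\qquad E_i\Big(\sum_k\lambda^kb_k\Big)=\sum_kA_i^kB_ib_k.$$

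The subspace $\Lambda=\sum_i\ker E_i$ is invariant under multiplication by $\lambda$. Identify $\mathcal P/\Lambda$ with $\mathbb R^m$. Let $A$ be multiplication by $\lambda$, and let $B$ send a constant vector to its class. Then $(A,B)$ is controllable.

The quotient map factors as $T_iE_i$, where $T_i$ is onto, $T_iA_i=AT_i$, and $T_iB_i=B$. Thus $\zeta_i=T_iz_i$ satisfies (5). Summing (5) over $i$ shows that $\mathcal O$ is admissible.

It remains to prove $\mathcal O\subset\mathcal M$. The image of a vector in $T_0\mathcal O$ under $(Dz_1,\dots,Dz_N)$ has the form $(E_iP_i)_i$, with $P_i\in\mathcal P$ and $\sum_iP_i\in\Lambda$. Changing each $P_i$ by an element of $\ker E_i$, we may assume $\sum_iP_i=0$. It follows that $T_0\mathcal O$ is spanned by the values of private fields and of the fields $V_i^{k,b}-V_j^{k,b}$.

All these fields are tangent to both $\mathcal O$ and $\mathcal M$. Choose finitely many that form a basis of $T_0\mathcal O$, and compose their flows from zero. This parametrizes a neighborhood of zero in $\mathcal O$ by points of $\mathcal M$. Shrinking the $O_i$ completes the proof. ∎

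Since $O_i$ and $\mathcal O$ are closed near zero, a trajectory that starts in one of them stays there while its state and inputs remain small.

Theorem 1 allows us to combine steady states taken from different runs of the network. Call a trajectory $(x_i,\xi_i,v_i)$ *isolated* if it solves (1) and (3) with $r_i=0$.

*Lemma 2:* Under Assumption 1, suppose the controllers solve the problem for $F$. Take one isolated trajectory for each agent, all with the same small $\theta$ and the same output $y(t)$. If they start near the origin with $\xi_i(0)\in O_i$ and $\sum_i\zeta_i(\xi_i(0))=0$, then $y(t)-F(v(t))\to0$.

*Proof:* Equal outputs give $r=0$, so together the trajectories solve the closed-loop equations. The initial controller state lies in $\mathcal O\subset\mathcal M$. ∎

*Lemma 3:* Under Assumption 1, let the data be constant and let every $\partial_iF(0)=\partial F/\partial v_i(0)$ have rank $p$. Suppose the controllers solve the problem and settle. Then $\dim\ker A=p$, and $Z_i(v)=\zeta_i(\xi_i(v))$ is a submersion into $\ker A$ near zero. Moreover, there are smooth maps $\varphi_i(y,v_i)$ such that

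$$Z_i(v)=\varphi_i(F(v),v_i),\qquad \sum_i\varphi_i(F(v),v_i)=0,\tag{9}$$

and $\sum_i\partial_y\varphi_i(0,0):\mathbb R^p\to\ker A$ is invertible.

*Proof:* By stability, the solution from $(0,0)$ stays in $\{\xi\in\mathcal O\}$. Hence $\sum_iZ_i=0$. At its limit $r=0$, so (5) gives $AZ_i=0$. Controllability gives $\dim\ker A\le p$.

Replace agent $i$ in the equilibrium for $v$ by agent $i$ in the equilibrium for $v'$. Lemma 2 yields

$$F(v')=F(v),\ \ Z_i(v')=Z_i(v)\ \ \Longrightarrow\ \ F(v_1,\dots,v_i',\dots,v_N)=F(v).\tag{10}$$

Let $S$ be a level set of $F$. On its tangent spaces, define $\beta_i(e)=\partial_iF\,e_i$. This map has rank $p$, because another agent's data can compensate for any $e_i$.

Consider the open dense subset of $S$ on which $Z_i|_S$ has locally constant rank. There, each vector in $\ker D(Z_i|_S)$ is tangent to a curve along which $F$ and $Z_i$ are constant. Differentiating (10) along this curve gives

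$$\ker D(Z_i|_S)\subset\ker\beta_i.$$

Since $\dim\ker A\le p$, the two kernels coincide, and $\operatorname{rank}D(Z_i|_S)=\dim\ker A=p$ on this subset.

By continuity, $DZ_i$ vanishes on $\ker\beta_i$ throughout $S$. Thus $Z_i$ is locally constant on the fibers of the submersion $v\mapsto(F(v),v_i)$. This proves (9).

Put $J(v)=\sum_j\partial_y\varphi_j(F(v),v_j)$. Differentiating (9) gives

$$\partial_{v_i}\varphi_i(F(v),v_i)=-J(v)\,\partial_iF(v).\tag{11}$$

On $\{F=0\}$, the rank of $J$ is therefore a function of $v_1$ alone, and also a function of $v_2$ alone. These two variables can be chosen independently on that set by adjusting $v_3$, so the rank is constant near zero. It equals $p$, since $Z_1=\varphi_1(0,v_1)$ has rank $p$ on a dense subset. Hence $J(0)$ is invertible. By (11), each $Z_i$ has rank $p$ at zero, even when restricted to $\{F=0\}$. ∎

## IV. MAIN RESULTS

### A. Constant Costs and Disturbances

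Consider the optimization problem with gradient measurements and constant input disturbances:

$$v_i=(d_i,q_i),\qquad \dot x_i=g_i(x_i,u_i+q_i),\qquad w_i=\nabla f_i(y_i)+d_i-\nabla f_i(0).\tag{12}$$

Thus $w_i$ is the deviation of the measured gradient from its nominal value. Call $(\xi_i,w_i)$ a *rest pair* if $\xi_i\in O_i$ and $\gamma_{i1}(\xi_i,w_i,0)=0$. By (5), $\zeta_i(\xi_i)\in\ker A$ at a rest pair.

*Theorem 2:* Under Assumption 1, suppose controllers (3) solve the optimization problem for (12) and settle. Then the following hold near the origin.

1) Each controller contains an exact integrator: there is a smooth $\sigma_i:O_i\to\mathbb R^p$ with $\sigma_i(0)=0$ and $\dot\sigma_i=\pi_ir_i$.

2) There is a linear isomorphism $K:\ker A\to\mathbb R^p$, common to all agents, such that every rest pair satisfies

$$w_i=-K\zeta_i(\xi_i).\tag{13}$$

3) If the origin is also Lyapunov stable without the restriction $\xi\in\mathcal M$, then (13) takes the form $w_i=-\kappa\sigma_i(\xi_i)$, with one invertible matrix $\kappa$.

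*Proof:* By (4), every $\partial_iF(0)$ has rank $p$, so Lemma 3 applies. Controllability and $\dim\ker A=p$ imply that $B$ is injective and $\mathbb R^m=\operatorname{im}A\oplus\operatorname{im}B$. Choose $W$ with $WA=0$ and $WB=I$. Then $\sigma_i=W\zeta_i$ proves 1).

For 2), take any small rest pairs, one per agent, with $\sum_i\zeta_i=0$. Set $x=0$, $d_i=w_i$, and $q_i=-\gamma_{i2}(\xi_i,w_i,0)$. Each agent is then at an isolated equilibrium with zero output. Lemma 2 and (4) give

$$\sum_i\zeta_i=0\quad\Longrightarrow\quad\sum_iw_i=0.\tag{14}$$

A local section of the submersion $Z_i$ through zero provides a smooth family of rest pairs, parametrized by $\zeta_i\in\ker A$. Write $w_i=\chi_i(\zeta_i)$ on this family, so that $\chi_i(0)=0$. For distinct $i,j,l$, (14) gives the Pexider equation

$$\chi_i(a+b)+\chi_j(-a)+\chi_l(-b)=0.$$

Differentiation in $a$ yields $D\chi_i(a+b)=D\chi_j(-a)$ for all small $a,b$. Hence all the $\chi_i$ equal one linear map $-K$.

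Given an arbitrary small rest pair of agent $i$, put agent $j$ at the member of its family with parameter $-\zeta_i$, and put the others at zero. Then (14) gives (13). The equilibrium with $d_2=-d_1$ and all other data zero has $w_1=d_1$. Thus $K$ is onto, and hence invertible.

For 3), start from any small $\xi\in\prod_iO_i$. The sum $\sum_i\zeta_i$ has an arbitrary small initial value, evolves with the matrix $A$, and remains bounded. The zero eigenvalue of $A$ is therefore semisimple, and $W$ is invertible on $\ker A$. Take $\kappa=K(W|_{\ker A})^{-1}$. ∎

The familiar limitations of proportional-integral optimization thus hold for the whole nonlinear class.

*Corollary 1:* Under the hypotheses of Theorem 2, the following hold for solutions that start from $\xi=0$ and remain near the origin.

1) Let $r_i$ be measured with a small error $n_i(t)$ of finite duration, where $\int\sum_i\pi_in_i\,dt\ne0$. Then the network cannot converge to an equilibrium with optimal outputs.

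2) The same controllers cannot solve the problem and settle on a strongly connected graph whose left null vector $\pi'$ is not proportional to $\pi$.

3) If all the maps $\gamma_{i1}$ are identical, the graph is weight-balanced.

*Proof:* In 1), the sum $\sum_i\sigma_i$ eventually equals the stated integral. At a limiting equilibrium $r=0$ and $\sum_i\zeta_i\neq0$. By (13), the global gradient $\sum_iw_i$ is nonzero.

In 2), equation (5) gives $\sum_i(\pi_i'/\pi_i)\zeta_i\equiv0$ on the second graph. Whenever $\sum_id_i=0$, exactness gives $w_i=d_i$ in the limit. Then (13) gives $\sum_i(\pi_i'/\pi_i)d_i=0$. Hence $\pi_i'/\pi_i$ is independent of $i$.

In 3), take a run with $w_i(\infty)\ne0$, and apply the inputs of controller $i$ to controller $j$. It reaches the same rest pair, while (5) gives $\zeta_j=(\pi_j/\pi_i)\zeta_i$. By (13), $\pi_i=\pi_j$. ∎

### B. Costs Driven by Exosystems

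Now let the signals $d_i$ vary with time. The agents and private measurements in (1) are arbitrary, and no convergence rate or smooth steady state is assumed. Let $\Gamma$ be the rational span of the real numbers $\omega$ for which $\mathrm i\omega$ is an eigenvalue of $A$. This is a countable set that does not depend on $v$ or $\theta$.

*Theorem 3:* Under Assumption 1, suppose controllers (3) solve the optimization problem. Let $v(t)$ be a periodic solution of the exosystems, with $(v(0),\theta)$ small, such that $\sum_jd_j(t)\equiv0$. Then the fundamental frequency of every nonconstant $d_i$ belongs to $\Gamma$.

In particular, for $p=1$ and $v_i=(d_i,\dot d_i)$, no controllers (3) solve the optimization problem in either of the cases

$$\ddot d_i=-(\omega_0+\theta)^2d_i\quad(\omega_0>0),\qquad\qquad \ddot d_i=-\sin d_i.\tag{15}$$

*Proof:* By (4), $F(v(t))\equiv0$. Start the closed loop from $(x,\xi)=(0,0)$. Its positive limit set $\Omega$ is compact, invariant, and close to the origin. On $\Omega$ we have $\xi\in\mathcal O$, $y=0$, and $r=0$.

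Take a solution $X(t)$, $t\in\mathbb R$, in $\Omega$. Its exosystem component is a time shift of $v$, which we again denote by $v$. Along $X$, the function $\zeta_i(t)=e^{At}\zeta_i(0)$ is bounded on $\mathbb R$. It is therefore a trigonometric polynomial with frequencies in $\Gamma$.

Suppose $d_i$ has least period $T$ and $2\pi/T\notin\Gamma$. Kronecker's theorem states that a linear flow with rationally independent frequencies is dense in the torus. Apply it to $2\pi/T$ together with a basis of the additive group generated by the frequencies of $\zeta_i$. It gives times $t_k$ with

$$\zeta_i(t_k)\to\zeta_i(0),\qquad t_k\to T/2\pmod T.$$

Along a subsequence, $X(t_k)$ converges to the initial point of a solution $X'$ in $\Omega$. On $X'$, agent $i$ has the same $\zeta_i(0)$ as on $X$, but its signal is $d_i(t+T/2)$.

Apply Lemma 2, taking agent $i$ from $X'$ and all other agents from $X$. Their common output is zero, so (4) gives

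$$d_i(t+T/2)+\sum_{j\ne i}d_j(t)=d_i(t+T/2)-d_i(t)\to0.$$

This periodic function must vanish identically, which contradicts the choice of $T$.

For (15), take $v_2=-v_1\ne0$ and $v_j=0$ for $j\ge3$. In the first case the frequency varies with $\theta$. In the second it varies continuously and strictly with the amplitude. In both cases it takes uncountably many values in every neighborhood of the origin, so these values cannot all lie in $\Gamma$. ∎

*Remark 3:* Theorem 3 holds even if each agent measures its whole state and its own disturbance. It concerns disturbances that enter the costs. It does not preclude adaptive rejection of input disturbances, which each agent can carry out on its own.

## V. APPLICATIONS TO CONSENSUS PROBLEMS

Consensus on general functions of the agents' data was studied in [24], [25], and [1] obtained average consensus and leader following from distributed optimization. We now determine which rules controllers (3) can implement.

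*Theorem 4:* Under Assumption 1, let the data be constant and let every $\partial_iF(0)$ have rank $p$. If some controllers (3) solve the problem for $F$ and settle, then there are smooth $\mathbb R^p$-valued maps $\phi_i$, with $\phi_i(0,0)=0$ and $\partial_y\phi_i(0,0)=I$, such that

$$\sum_i\phi_i(F(v),v_i)=0\quad\text{near }v=0.\tag{16}$$

For $p=1$, this means that $F(v)$ locally minimizes the sum of the locally strongly convex private costs $\int_0^y\phi_i(s,v_i)\,ds$.

Conversely, (16) is sufficient if $w_i=(x_i,v_i)$ and the linearization $(\mathsf A_i,\mathsf B_i,\mathsf C_i)$ of each agent is stabilizable, with $\begin{bmatrix}\mathsf A_i&\mathsf B_i\\ \mathsf C_i&0\end{bmatrix}$ of full row rank.

*Proof:* For necessity, use Lemma 3 and put

$$\phi_i=NJ(0)^{-1}\varphi_i+\big(I-NJ(0)^{-1}\partial_y\varphi_i(0,0)\big)y.$$

The added linear terms sum to zero, so (16) follows from (9).

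For sufficiency, choose $\mathsf K_i$ such that $\mathsf A_i+\mathsf B_i\mathsf K_i$ is Hurwitz. The rank condition provides $\mathsf N_i$ with $-\mathsf C_i(\mathsf A_i+\mathsf B_i\mathsf K_i)^{-1}\mathsf B_i\mathsf N_i=I$. Use the following low-gain version of the design in [1], [3]:

$$u_i=\mathsf K_ix_i+\mathsf N_i\eta_i,\qquad \dot\eta_i=-\varepsilon\big(\phi_i(y_i,v_i)+\sigma_i\big),\qquad \dot\sigma_i=\varepsilon\alpha\pi_ir_i.$$

The manifold $\sum_i\sigma_i=0$ is admissible. In the time $\varepsilon t$, the slow part of the linearization is $\eta'=-\eta-\sigma$, $\sigma'=\alpha(\Pi L\otimes I)\eta$. On this manifold, its eigenvalues are $-1$ and the roots of $\lambda^2+\lambda+\alpha\ell$, where $\ell$ ranges over the nonzero eigenvalues of $\Pi L$.

These roots are stable for small $\alpha>0$. The fast part is also Hurwitz, so the full linearization on the manifold is Hurwitz for small $\varepsilon>0$ [26, Ch. 2]. At the equilibrium $r=0$ and $\sum_i\phi_i(y,v_i)=0$, whose unique small solution is $y=F(v)$. Remark 2 completes the proof. ∎

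## VI. EXAMPLES

*Example 1:* Let $p=1$ and $N\ge3$, and consider the perturbed average of scalar data

$$F(v)=\frac1N\big(v_1+\dots+v_N+\varepsilon v_1^2v_2\big),\qquad\varepsilon\ne0.$$

Suppose (16) holds. Restrict it to $F=0$ and $v_j=0$ for $j\ge4$. With $\psi(t)=-\phi_3(0,-t)$, we obtain

$$\phi_1(0,v_1)+\phi_2(0,v_2)=\psi(v_1+v_2+\varepsilon v_1^2v_2).$$

Setting one variable to zero gives $\phi_1(0,\cdot)=\phi_2(0,\cdot)=\psi$, so the left-hand side is symmetric in $v_1,v_2$. Differentiating (16) gives $\psi'(0)=1$, so $\psi$ is locally injective. Then $v_1^2v_2$ would be symmetric, which is false. Hence no settling controllers implement this rule, however small $\varepsilon$ is.

*Example 2:* Let $p=1$, $\dot y_i=u_i$, $f_i(y)=y^2/2$, and $w_i=(y_i,d_i,\dot d_i)$. Use the first exosystem in (15) and a strongly connected graph. The optimum is $-\bar d$, where $\bar d$ is the mean of the $d_i$. We show that Theorem 3 needs both the frequency uncertainty and the third agent.

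*Known frequency, any $N$:* Fix $\theta=0$. In the spirit of [27], use (5) with

$$A=\begin{bmatrix}0&\omega_0\\-\omega_0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad\mathcal M=\Big\{\sum_i\zeta_i=0\Big\}.$$

Put $e_i=y_i+d_i+B^\top\zeta_i$ and $u_i=-e_i-\dot d_i-B^\top\dot\zeta_i$, so that $\dot e_i=-e_i$. Let $\zeta_i^*$ solve $\dot\zeta_i^*=A\zeta_i^*$ with $B^\top\zeta_i^*=\bar d-d_i$. Then $\tilde\zeta=\zeta-\zeta^*$ has zero sum, and

$$y_i+\bar d=e_i-B^\top\tilde\zeta_i,\qquad \dot{\tilde\zeta}=(I\otimes A-\Pi L\otimes BB^\top)\tilde\zeta+(\Pi L\otimes B)e.$$

On the zero-sum subspace, the eigenvalues satisfy $\lambda+\omega_0^2/\lambda=-\ell$ with $\operatorname{Re}\ell>0$. Taking real parts gives $\operatorname{Re}\lambda<0$, so the problem is solved.

*Uncertain frequency, $N=2$:* Both agents can compute $\bar e=(y_2-y_1)/2$. They can therefore run identical copies of an adaptive IM of the type in [7].

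Take a controllable second-order single-input pair $(M,G)$ with $M$ Hurwitz. Choose $\psi(\theta)$ so that $M+G\psi(\theta)^\top$ has eigenvalues $\pm\mathrm i(\omega_0+\theta)$. Each agent runs

$$\dot\sigma=\nu:=-c\bar e+(\psi(0)+\vartheta)^\top\eta,\qquad\dot\eta=M\eta+G\nu,\qquad\dot\vartheta=-\eta\bar e.$$

Equality of the two copies defines an admissible manifold. Put $e_1=y_1+d_1+\sigma$ and $e_2=y_2+d_2-\sigma$, and apply

$$u_1=-e_1-\dot d_1-\nu,\qquad u_2=-e_2-\dot d_2+\nu.$$

Then $\dot e_i=-e_i$. Also $\bar e=e+n$, where $e=\sigma+(d_1-d_2)/2$ and $n=(e_2-e_1)/2$.

The spectra of $M$ and $M+G\psi^\top$ are disjoint, so $(\psi^\top,M+G\psi^\top)$ is observable. Hence there is $\tau$, linear in $v$, with $\dot\tau=(M+G\psi^\top)\tau$ and $\psi^\top\tau=(\dot d_2-\dot d_1)/2$. With $\tilde\eta=\eta-\tau-Ge$ and $\tilde\psi=\psi(0)+\vartheta-\psi(\theta)$,

$$\dot{\tilde\eta}=M\tilde\eta+MGe,\qquad \dot e=-c(e+n)+\tilde\psi^\top\eta+\psi^\top(\tilde\eta+Ge).$$

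Let $PM+M^\top P=-2I$ and $U=\tilde\eta^\top P\tilde\eta+(e^2+\|\tilde\psi\|^2)/2$. For large $c$ and small $\theta$,

$$\dot U\le-\|\tilde\eta\|^2-e^2-n\,(ce+\tilde\psi^\top\eta).$$

Near the origin, the last term is bounded by a constant times $|n(0)|\exp(-t)$. Thus the origin is stable and $e$ is square integrable. Barbalat's lemma gives $e\to0$. Finally, $y_1+\bar d=e_1-e$ and $y_2+\bar d=e_2+e$ both tend to zero.

Together with Theorem 3, this shows that for $N\ge2$ the problem of Example 2 is solvable in the sense of Definition 2 exactly when $N=2$ or the frequency is known.

## VII. CONCLUSION

Near an equilibrium, three or more smooth controllers that see only a weighted sum of relative outputs, and are initialized on an admissible manifold, are linked through a common linear IM. With smooth settling, this makes integral action necessary and restricts the implementable consensus rules of full rank to sums of private equations. With only stability and output convergence, it rules out exact adaptation to an uncertain frequency in the costs.

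These results do not cover separate measurements on each edge, exchange of controller states, discontinuous feedback such as [28], time-varying gains, or controllers whose nominal steady state is not an equilibrium. A corresponding classification for controllers with autonomous oscillations is left open.

## REFERENCES

[1] X. Wang, Y. Hong, and H. Ji, "Distributed optimization for a class of nonlinear multiagent systems with disturbance rejection," *IEEE Trans. Cybern.*, vol. 46, 2016.

[2] J. Wang and N. Elia, "Control approach to distributed optimization," in *Proc. Allerton Conf.*, 2010.

[3] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, 2015.

[4] Y. Tang and X. Wang, "Optimal output consensus for nonlinear multi-agent systems with both static and dynamic uncertainties," arXiv:2001.00715.

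[5] J. Zhang, L. Liu, X. Wang, and H. Ji, "Distributed optimal output consensus of uncertain nonlinear multi-agent systems over unbalanced directed networks via output feedback," arXiv:2111.08482.

[6] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[7] A. Serrani, A. Isidori, and L. Marconi, "Semiglobal nonlinear output regulation with adaptive internal model," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[8] L. Marconi, L. Praly, and A. Isidori, "Output stabilization via nonlinear Luenberger observers," *SIAM J. Control Optim.*, vol. 45, 2007.

[9] E. D. Sontag, "Adaptation and regulation with signal detection implies internal model," *Syst. Control Lett.*, vol. 50, 2003.

[10] P. Wieland, R. Sepulchre, and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, vol. 47, 2011.

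[11] M. Bürger and C. De Persis, "Internal models for nonlinear output agreement and optimal flow control," arXiv:1302.0780.

[12] G. Bianchin and B. Van Scoy, "The internal model principle of time-varying optimization," arXiv preprint, 2024.

[13] M. Bin, D. Astolfi, and L. Marconi, "About robustness of control systems embedding an internal model," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[14] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," arXiv:1809.08709.

[15] B. Van Scoy and L. Lessard, "A universal decomposition for distributed optimization algorithms," arXiv:2206.07096.

[16] G. Shi, A. Proutiere, and K. H. Johansson, "Distributed optimization: Convergence conditions from a dynamical system perspective," arXiv:1210.6685.

[17] K. A. Ribet, "Galois action on division points of abelian varieties with real multiplications," *Amer. J. Math.*, vol. 98, 1976.

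[18] A. J. Krener, "On the equivalence of control systems and the linearization of nonlinear systems," *SIAM J. Control*, vol. 11, 1973.

[19] G. Debreu, "Topological methods in cardinal utility theory," in *Mathematical Methods in the Social Sciences*. Stanford Univ. Press, 1960.

[20] T. Nagano, "Linear differential systems with singularities and an application to transitive Lie algebras," *J. Math. Soc. Japan*, vol. 18, 1966.

[21] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

[22] E. A. Coddington and N. Levinson, *Theory of Ordinary Differential Equations*. McGraw-Hill, 1955.

[23] H. J. Sussmann, "Orbits of families of vector fields and integrability of distributions," *Trans. Amer. Math. Soc.*, vol. 180, 1973.

[24] D. Bauso, L. Giarré, and R. Pesenti, "Non-linear protocols for optimal distributed consensus in networks of dynamic agents," *Syst. Control Lett.*, vol. 55, 2006.

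[25] J. Cortés, "Distributed algorithms for reaching consensus on general functions," *Automatica*, vol. 44, 2008.

[26] P. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control*. Academic Press, 1986.

[27] H. Bai, R. A. Freeman, and K. M. Lynch, "Robust dynamic average consensus of time-varying inputs," in *Proc. IEEE Conf. Decision Control*, 2010.

[28] F. Chen, Y. Cao, and W. Ren, "Distributed average tracking of multiple time-varying reference signals with bounded derivatives," *IEEE Trans. Autom. Control*, vol. 57, 2012.
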